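# A SHORT PROOF OF THE STEP BOUNDS FOR THE COST OPERATOR TRANSPORTATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the Srinivasan–Thompson bounds for the cell and area cost operator algorithms. The problem is the uncapacitated $m\times n$ transportation problem with positive integer supplies and demands, each totalling $T$. Written in terms of the dual slacks of the original problem, the two algorithms become one procedure, and one inequality accounts for every step of it. On primal nondegenerate problems the cell algorithm takes at most $2T-1$ steps and the area algorithm at most $T$. On degenerate problems, after the same perturbation as in the original theorem, they take at most $2T\cdot\min(m,n)\le(2T+1)\cdot\min(m,n)-1$ and $(T+1)\cdot\min(m,n)$ steps respectively. No parametric programming is used.

*Key words:* Transportation Problem, Cost Operator Algorithm, Pivot Bounds, Complementary Slackness, Degeneracy.

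## 1. Introduction

The transportation methods of Ford and Fulkerson [6] and of Balinski and Gomory [1] have step bounds that do not depend on the costs. Srinivasan and Thompson [12] obtained bounds of this kind for two methods that move through primal feasible *bases*, the cell and area cost operator algorithms. These lower some costs until a given basis is optimal, and then raise them again while re-optimizing.

The proof in [12] rests on the same authors' operator theory of parametric programming [11]. That theory supplies both the validity of the algorithms and the progress made by a pivot. The two algorithms are analyzed separately, and a crossing out procedure is developed for the final count and for the perturbation. We know of no later proof of these bounds.

In this paper we prove all four bounds, for the same algorithms and the same notion of a step, using only elementary facts about spanning trees. The point is that the altered costs can be discarded, because the dual variables are at all times feasible for the *true* costs. Restoring a cost and finding an entering cell are then the same event: a dual slack reaches zero. A single inequality, (3) below, therefore covers both kinds of step in both algorithms.

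Several ingredients are not new. The measure of progress and the pairing of basic cells with rows and columns come from [12]. The perturbation is the classical one of Orden [8] and Dantzig [5], and is closely related to strongly feasible bases [4, 9]. Removing violations of complementary slackness without creating new ones is the idea of Fulkerson's out-of-kilter method [7]. A primal feasible basis is carried along with a separate dual feasible point by Tamura et al. [14] and, at an optimal vertex, by Sanità [10, Lemma 5]. Black, De Loera, Kafer and Sanità [3] and Black [2] bound parametric simplex paths by counting the values of an auxiliary objective. Our contribution is the reformulation of the two algorithms and the short argument that it permits.

Section 2 fixes notation, and Section 3 states the algorithms and gives an example. The bounds are proved in Section 4. Section 5, which is not needed for the bounds, reproves the result of [12] that the cell algorithm is finite even without perturbation.

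## 2. Notation and definitions

Let $I=\{1,\dots,m\}$ be the rows and $J=\{1,\dots,n\}$ the columns. Problem P is:

$$\text{Minimize } \sum_{i,j}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_j x_{ij}=a_i\ \ (i\in I),\qquad \sum_i x_{ij}=b_j\ \ (j\in J),\qquad x\ge0 .$$

The costs are arbitrary real numbers. The *rims* $a_i,b_j$ are positive integers with $\sum a_i=\sum b_j=T$. Transposing if necessary, we take $m\le n$. We write $x(S)$ for the sum of $x$ over a set $S$, likewise $a(\cdot)$ and $b(\cdot)$, and $c\cdot x$ for $\sum c_{ij}x_{ij}$.

**Definition 1.** The *lines* (rows and columns) are the nodes of a complete bipartite graph whose edges are the *cells* $(i,j)$. A *basis* $B$ is a spanning tree of this graph. Its *basic solution* is the unique solution $x$ of the equations of P that vanishes outside $B$, and $B$ is *feasible* if $x\ge0$. Problem P is *nondegenerate* if every feasible basis $B$ has $x>0$ on $B$.

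A *pivot* has its usual meaning. A cell $e\notin B$ is added to a feasible basis, $x_e$ is raised as far as possible along the resulting cycle, and a cell $f\in B$ that limits the increase is dropped. The result is a feasible basis $B+e-f$.

We shall use two identities. Delete a cell $(p,q)$ from a basis, and let $I_1,J_1$ be the rows and columns of the component containing row $p$. Adding the equations of $I_1$ and subtracting those of $J_1$ gives

$$x_{pq}=a(I_1)-b(J_1). \tag{1}$$

So basic solutions are integral. Also, a problem with no nontrivial equality $a(I_1)=b(J_1)$, which is the nondegeneracy condition used in [12], satisfies Definition 1.

Next, for any numbers $u_i,v_j$ and any feasible solution $y$,

$$\sum_{i,j}(u_i+v_j)\,y_{ij}=\sum_i a_iu_i+\sum_j b_jv_j , \tag{2}$$

and the right side does not depend on $y$.

**Definition 2.** The *slack* of cell $(i,j)$ is $r_{ij}=c_{ij}-u_i-v_j$. The pair $(u,v)$ is *dual feasible* if $r\ge0$. For the current basis $B$ and the current slacks, we always write

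$$A=\{g\in B \mid r_g>0\}.$$

If $B$ is feasible, $r\ge 0$ and $A=\emptyset$, then the basic solution $x$ is optimal. Indeed, (2) gives $c\cdot y-c\cdot x=r\cdot y-r\cdot x=r\cdot y\ge0$ for every feasible $y$.

## 3. The cell and area cost operator algorithms

The two algorithms differ only in operation (1). All choices left open may be made arbitrarily.

*Cost operator algorithms*

(0) Take any feasible basis $B$ and any dual feasible $(u,v)$. (The choice in [12] is $u_i=\min_j c_{ij}$ and $v_j=\min_i(c_{ij}-u_i)$.)

(1) If $A=\emptyset$, stop. Otherwise let $S$ consist of one cell of $A$ (*cell algorithm*) or all of $A$ (*area algorithm*).

(2) Working along the tree $B$, find $u^*,v^*$ such that $d_{ij}=u_i^*+v_j^*$ equals $1$ on $S$ and $0$ on $B-S$.

(3) Let $\delta=\min\{r_g/d_g\mid d_g>0\}$, where $g$ ranges over all cells. Let $e$ attain the minimum, with $e\in B$ if possible. Add $\delta(u^*,v^*)$ to $(u,v)$, so that $r$ becomes $r-\delta d$.

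(4) If $e\notin B$, pivot $e$ into the basis.

(5) Replace $S$ by $S\cap A$. If $S\neq\emptyset$ go to (2); otherwise go to (1).

A *step* is one pass through operations (2)–(5). A *run* is the sequence of steps following one choice of $S$ in operation (1), until $S$ becomes empty.

**Remark 1.** The minimum in operation (3) exists because $d=1$ on $S$. The operation keeps $r\ge0$, so the solution is optimal if the algorithm stops. After a step, *$e$ is basic and has zero slack*. Moreover *$A$ never gains a cell*: the slacks on $B-S$ do not change, and only $e$ can join the basis. Hence the area algorithm has at most one run, with $S=A$ throughout, and the runs of the cell algorithm use distinct cells of the initial basis.

**Remark 2.** These are Algorithms (A1) and (A2) of [12], step for step. Those algorithms store an altered cost, equal to $u_i+v_j$ on $B$ and to $c_{ij}$ elsewhere. (This holds initially. It persists because the altered cost and $u_i+v_j$ rise together on $B$, an entering cell has zero slack, and a leaving cell is given its true cost.) The amount still to be restored to a basic cell is therefore its slack, and their set $A$ is ours.

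Their $\delta$ is the smaller of a minimum ratio over the nonbasic cells with $d>0$ and the least amount still to be restored on $S$. These are the nonbasic and basic parts of our minimum. They omit the pivot exactly when the basic part attains it. Finally, for $S=\{(p,q)\}$ and $I_1,J_1$ as in eq. (1), operation (2) is solved by

$$u^*=1\text{ on } I_1,\qquad v^*=-1\text{ on } J_1,\qquad u^*,v^*=0\text{ elsewhere},$$

which is the dual change prescribed in (A1).

**Example 1.** The example of [12] has

$$c=\begin{pmatrix}3&6&3&4\\6&5&11&15\\1&3&10&5\end{pmatrix},\qquad a=(80,90,55),\qquad b=(70,60,35,60).$$

Start from $u=(3,5,1)$, $v=(0,0,0,1)$ and $x_{11}=70$, $x_{14}=10$, $x_{22}=60$, $x_{23}=30$, $x_{33}=5$, $x_{34}=50$. The cell algorithm reaches the optimal cost $880$ in three runs:

| Step | $S$ | $x(S)$ before the step | $\delta$ | $e$ | Leaving cell |
|---|---|---|---|---|---|
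| 1 | $\{(2,3)\}$ | 30 | 1 | $(2,1)$ | $(2,3)$ |
| 2 | $\{(3,3)\}$ | 35 | 0 | $(1,3)$ | $(3,3)$ |
| 3 | $\{(3,4)\}$ | 55 | 0 | $(3,1)$ | $(1,1)$ |
| 4 | $\{(3,4)\}$ | 15 | 3 | $(3,4)$ | none |

## 4. Bounds for the two algorithms

**Lemma 1.** *If* P *is nondegenerate, a run that begins with solution $x$ and set $S$ has at most $x(S)$ steps.*

**Proof.** Consider a step that starts from basis $B$ and takes $(x,S)$ to $(x',S')$. The solution $x'$ vanishes outside $B\cup\{e\}$, and $d\ge0$ on that set. By Remark 1, $e$ ends the step basic and with zero slack, so $x'_e>0$ and $e\notin S'$. Since $d=1$ on $S'\subseteq S$ and $d_e>0$, eq. (2) gives

$$x(S)\;=\;d\cdot x\;=\;d\cdot x'\;\ge\;x'(S')+d_e\,x'_e\;>\;x'(S'). \tag{3}$$

Thus every step lowers the nonnegative integer $x(S)$. ∎

**Theorem 1.** *Let* P *be nondegenerate, and let $R$ be its largest rim. The area algorithm solves* P *in at most $T$ steps, and the cell algorithm in at most $2T-R\le 2T-1$ steps.*

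**Proof.** The area algorithm has at most one run, and $x(S)\le T$.

For the cell algorithm, root the initial basis at a line with rim $R$, and assign each of its cells to its end farther from the root. Distinct cells receive distinct lines, and none receives the root. No feasible solution ships more through a cell than the rim of its line, so by Lemma 1 that rim bounds the run on the cell. The rims of the lines other than the root add up to $2T-R$. ∎

As in [12], a degenerate problem is solved by applying the algorithms to a perturbed problem. Let P′ have the costs of P and the rims

$$a_i'=ma_i+1\ \ (i\in I),\qquad b_j'=mb_j\ \ (j<n),\qquad b_n'=mb_n+m .$$

This is the perturbed problem of [12] with all rims multiplied by $m$. The scaling multiplies all shipments by $m$ and has no other effect on the algorithms.

**Lemma 2.** P′ *is nondegenerate, and every basis feasible for* P′ *is feasible for* P.

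**Proof.** Let a basis have basic solutions $y\ge0$ in P′ and $x$ in P. Take a cell $(p,q)$ of the basis and let $k=|I_1|\ge1$ in eq. (1).

If $k=m$, the other component has no rows, so it is column $q$ alone. Then $y_{pq}=b'_q>0$ and $x_{pq}=b_q>0$.

If $k<m$, eq. (1) shows that $y_{pq}-mx_{pq}$ is $k$ or $k-m$. Thus $y_{pq}$ is not a multiple of $m$, so it is positive. Also $mx_{pq}\ge y_{pq}-k>-m$, so the integer $x_{pq}$ is nonnegative. ∎

**Theorem 2.** *Let* P *be degenerate or not. Applied to* P′, *the area algorithm finds an optimal basis of* P *in at most $m(T+1)$ steps, and the cell algorithm in at most $2mT\le m(2T+1)-1$ steps.*

**Proof.** Problem P′ is nondegenerate, has total supply $m(T+1)$, and has a rim $b_n'\ge2m$. Theorem 1 gives both bounds. The final basis is feasible for P by Lemma 2. It has $r\ge0$ and $A=\emptyset$, so it is optimal for P. ∎

**Corollary.** *After perturbation, an $n\times n$ assignment problem takes at most $2n^2$ steps of the cell algorithm and at most $n(n+1)$ steps of the area algorithm.*

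Theorems 1 and 2 contain Theorems 3 and 4 of [12]. The slightly smaller bound $2mT$ is incidental, and could also be read off from Lemma 2 of [12].

We can now compare the proofs. In [12], progress is taken from Lemma 6(a) of [11] for the cell algorithm and from the proof of Lemma 6(c) of [11] for the area algorithm, and Theorem 14 of [11] is invoked for convergence. Inequality (3) replaces all three. It does not examine the pivot cycle, and it does not ask which cell leaves or whether a pivot took place. Remark 1 replaces the theory of basis preserving operators, while eq. (1) and the rooted tree replace the crossing out procedure.

Another route would use the result of [3] (see [2, Corollary 2.2]) that a parametric simplex path has fewer edges than its auxiliary objective has values on the vertices. One would then still have to identify the pivots with such paths, count the steps that make no pivot, and join the paths each time $S$ shrinks and the auxiliary objective changes. None of these tasks arises with (3).

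## 5. Convergence of the cell algorithm without perturbation

The following is Theorem 1 of [12]. As there, we use Szwarc's idea [13] of considering the cells common to a recurring sequence of bases.

**Theorem 3.** *The cell algorithm, applied directly to* P, *stops after finitely many steps even if* P *is degenerate.*

**Proof.** There are finitely many runs, so suppose that the run with $S=\{(p,q)\}$ is infinite. Then each of its steps is a pivot, $(p,q)$ never leaves, and some basis $B$ recurs. Consider the steps between two occurrences of $B$. For each basis take $u^*,v^*$ as in Remark 2, so that $u_p^*=1$, $u_i^*\in\{0,1\}$ and $v_j^*\in\{0,-1\}$.

Suppose $e$ enters, $f$ leaves, and $d$ changes to $d'$. Let $z$ be the alternating $\pm1$ vector on the pivot cycle, with $z_e=1$ and $z_f=-1$. Its line sums vanish, so $(d-d')\cdot z=0$. Now $d$ and $d'$ agree on the other cells of the cycle, and $d'_e=d_f=0$. Hence $d'_f=-d_e<0$.

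Thus a cell $(i,j)$ has $(u_i^*,v_j^*)=(1,0)$ just before it enters, and $(0,-1)$ just after it leaves. If it does both, the multipliers of both its lines must change.

Let $\Omega$ be the set of cells that stay basic between the two occurrences of $B$, and let $K$ be the set of lines in the component of $\Omega$ containing row $p$. The multipliers on $K$ are determined by $\Omega$ and $u_p^*=1$, so they do not change. Since $\Omega$ is a proper subset of the tree $B$, some cell of $B-\Omega$ has a line in $K$. This cell leaves and later re-enters, a contradiction. ∎
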